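# Representative subpopulations for bootstrapping high-dimensional sample covariance matrices: existence and selection from the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "$(m,mp/n)$ out of $(n,p)$" bootstrap of Dette and Rohde keeps only $q=\lfloor mp/n\rfloor$ of the $p$ coordinates and relies on prior knowledge to choose them. We ask for which populations a valid choice exists, and whether prior knowledge is needed to find it. Among designs that give all coordinates asymptotically the same chance of selection, a valid one exists if and only if the coordinates split into blocks of size $o(p)$ such that the squared covariances and absolute fourth cumulants between blocks add up to $o(p)$. Prior knowledge is not needed: one data-driven cluster sampling rule is consistent whenever any such design of size $o(q)$ is. Both results require only a finite fourth moment, whose value is arbitrary. In the classical model $Y=\Sigma^{1/2}X$, the condition on the cumulants is redundant, and the selection can be made in polynomial time with an arbitrarily small loss in the exponent of the subpopulation size.

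## 1. Introduction

Consider iid centered observations $Y_1,\dots,Y_n$ in $\mathbb R^p$ with covariance matrix $\Sigma$, and write
$$\widehat\Sigma=\frac1n\sum_{k=1}^nY_kY_k^\top,\qquad T_n(f)=\operatorname{tr}f(\widehat\Sigma)$$
for their sample covariance matrix and its linear spectral statistics. If $p$ is proportional to $n$, resampling the observations distorts even the spectral distribution of $\widehat\Sigma$ (El Karoui and Purdom, 2016). Dette and Rohde (2024) repair this by shrinking both dimensions: they draw $m\ll n$ observations and retain a set $S$ of $q=\lfloor mp/n\rfloor$ coordinates.

The set $S$ has to be a *representative subpopulation*, meaning that the principal submatrix $\Sigma_S$ has nearly the spectral distribution of $\Sigma$. Their consistency theorem for linear spectral statistics also requires a Gaussian fourth moment, and that the selected coordinates are driven by essentially $O(q)$ independent factors. They construct subpopulations for diagonal, Toeplitz and random effects models, and they treat the sampling scheme as an input that must come from prior knowledge.

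This leaves a basic question. *For which populations can this bootstrap work at all, and can the data tell us which coordinates to keep?*

We answer it in terms of a weighted graph on the coordinates, with weights
$$w_{ij}=\operatorname{Cov}(Y_{1i},Y_{1j})^2+\big|\operatorname{cum}(Y_{1i},Y_{1i},Y_{1j},Y_{1j})\big| .$$
For a design that estimates population averages consistently, the bootstrap is consistent if and only if the edges leaving $S$ have total weight $o(q)$ (Theorem 4.1). Such a design exists if and only if deleting edges of total weight $o(p)$ breaks the graph into pieces of size $o(p)$ (Theorem 4.3). Finally, suitable pieces can be learned from the data, although $\widehat\Sigma$ is not consistent (Theorem 4.6).

The bootstrap is thereby freed from prior knowledge, from the Gaussian fourth moment and from the condition on the factors. Dette and Rohde (2024, Remark 4.8) expected that other fourth moments would require additional conditions on eigenvectors. In the classical model, no such condition is needed for the centered statistics and the designs above.

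The parametric bootstrap of Lopes, Blandino and Aue (2019) needs no subpopulation. It simulates in the full dimension, however, and assumes eight moments and, for non-Gaussian kurtosis, regularity of the eigenvectors. Devijver and Gallopin (2018) and Broto et al. (2019) select block-diagonal covariance structures in Gaussian models by penalized likelihood. We know of no earlier characterization or data-driven construction of representative subpopulations.

Several ideas are borrowed. That nearly invariant subspaces reproduce spectral distributions is the principle behind the Szegő theorems of Arveson (1994) and Bédos (1997). Our partition property is a weighted version, with growing blocks, of hyperfiniteness (Elek, 2007). The reduction of the bootstrap to iid subsamples follows Politis and Romano (1994) and Bickel, Götze and van Zwet (1997). Other tools are credited where they appear.

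## 2. Preliminaries

We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The empirical spectral distribution of a symmetric matrix $M$ is $\mu^M$, and $d_{BL}$ is the bounded Lipschitz metric. For $S\subset[p]$, let $\Pi_S$ be the projection onto the coordinates in $S$, and put $\Sigma_S=\Pi_S\Sigma\Pi_S^\top$. Dependence on $n$ is mostly suppressed.

*Model assumptions.* We use the model of Dette and Rohde, $Y_k=AX_k$, where $X_1,\dots,X_n$ are independent copies of an infinite random vector.

- **(A1)** $A$ is a $p\times\infty$ matrix with square summable rows, and $\Sigma=AA^\top$ satisfies $\|\Sigma\|\le K$ for all $n$.
- **(A2)** $p/n\to c\in(0,\infty)$.
- **(A3)** The entries of $X_1$ are iid with a law that does not depend on $n$. They have mean $0$, variance $1$ and finite fourth cumulant $\kappa=\mathbb EX_{11}^4-3$.

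These assumptions are in force throughout. The *classical model* is the case $A=\Sigma^{1/2}$, padded with zero columns.

If $\mu^\Sigma\Rightarrow H$, then $\mu^{\widehat\Sigma}$ converges weakly, almost surely, to the Marčenko–Pastur law $\mu^0_{c,H}$ (Zou et al., 2022). The Stieltjes transform $\underline m$ of $(1-c)\delta_0+c\mu^0_{c,H}$ satisfies
$$z=-\frac1{\underline m(z)}+c\int\frac{t}{1+t\underline m(z)}\,dH(t).\tag{2.1}$$

## 3. Sampling designs and their leakage

Let $m\to\infty$, $m=o(n)$ and $q=\lfloor mp/n\rfloor$. A *design* of size $q$ is a random subset $S\subset[p]$ with $q$ elements.

**Definition 3.1.** A design is

- *representative* if $d_{BL}(\mu^{\Sigma_S},\mu^\Sigma)\to0$ in probability;
- *even* if $\sum_{i=1}^p|\mathbb P(i\in S)/q-1/p|\to0$;
- *balanced* if $q^{-1}\sum_{i\in S}x_i-p^{-1}\sum_{i=1}^px_i\to0$ in probability for every bounded deterministic array $(x_i)$.

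Representativeness is part (1) of the Representative Subpopulation Condition of Dette and Rohde. We never use its part (2). Each of their examples can be realized with an even design. Balanced designs are even, as the choice $x_i=\operatorname{sgn}(\mathbb P(i\in S)/q-1/p)$ shows.

**Remark 3.2.** Without a requirement such as evenness, representativeness says nothing about the structure of $\Sigma$. Given any $\Sigma$, replace $q$ of the coordinates by independent ones whose variances are the quantiles of $\mu^\Sigma$. These coordinates are representative of the new matrix, while the remaining $p-q$ are arbitrary.

Define the weights
$$w^{(2)}_{ij}=\Sigma_{ij}^2,\qquad w^{(4)}_{ij}=\big|\operatorname{Cov}(Y_{1i}^2,Y_{1j}^2)-2\Sigma_{ij}^2\big|=|\kappa|\sum_lA_{il}^2A_{jl}^2,$$
and $w=w^{(2)}+w^{(4)}$. The row sums of $w$ are at most $(1+|\kappa|)K^2$.

For a partition $\mathcal B$ of $[p]$, let $r(\mathcal B)$ be the size of its largest block, and write $i\not\sim j$ if $i$ and $j$ lie in different blocks. For a symmetric matrix $u$ with nonnegative entries, define the *leakage* of a set, the leakage of a partition, and the smallest leakage at block size $r$ by
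$$\lambda_u(S)=\frac1{|S|}\sum_{i\in S,\,j\notin S}u_{ij},\qquad \lambda_u(\mathcal B)=\frac1p\sum_{i\not\sim j}u_{ij},\qquad \varepsilon_u(r)=\min_{r(\mathcal B)\le r}\lambda_u(\mathcal B).$$
The second sum is over ordered pairs. For $u=w^{(2)}$ and $u=w^{(4)}$ we use the subscripts $2$ and $4$, and for $u=w$ we omit the subscript. Thus $p\,\varepsilon_2(r)$ is the squared Frobenius distance from $\Sigma$ to the matrices that are block diagonal, after a permutation, with blocks of size at most $r$.

**Example 3.3 (Graphical models on an unknown planar graph).** In the classical model, let $M=\Sigma^{-1}$ have bounded norm, with off-diagonal entries supported on a planar graph. Removing $O(p/\sqrt r)$ vertices leaves components of size at most $r$ (Lipton and Tarjan, 1980). Take the components and the removed vertices as blocks, and let $M_{\mathcal B}$ be the block-diagonal part of $M$. Then $\|M-M_{\mathcal B}\|_F^2=O(p/\sqrt r)$ and $\|\Sigma-M_{\mathcal B}^{-1}\|_F\le K^2\|M-M_{\mathcal B}\|_F$. Hence $\varepsilon_2(r)=O(r^{-1/2})$. Theorem 4.6(b) gives a consistent bootstrap for every admissible $m$, without knowledge of the graph.

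**Example 3.4 (Sparsity is not enough).** Let $\Sigma=I_p+G/(2d)$, where $G$ is the adjacency matrix of a $d$-regular graph whose second largest eigenvalue is at most $(1-\theta)d$. Here $d$ and $\theta>0$ are fixed. The diagonal of $\Sigma^2$ is constant, so every set with $|S|\le p/2$ satisfies
$$\int t^2\,d\mu^\Sigma-\int t^2\,d\mu^{\Sigma_S}=\lambda_2(S)\ge\frac\theta{8d}.$$
No design, even or not, is representative.

**Example 3.5 (Fourth cumulants matter).** Let $\kappa\ne0$, and let $A$ be block diagonal with rotations by $45^\circ$ as blocks. Then $\Sigma=I_p$, and simple random sampling satisfies both parts of the Representative Subpopulation Condition. However, $\lambda_4(S)\to|\kappa|/2$, so the bootstrap fails by Theorem 4.1. Sampling whole pairs repairs it. If $A$ is instead a normalized Hadamard matrix, then $\lambda_4(S)=|\kappa|(1-q/p)$ for every $S$, and no even design works.

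Let $J=[n]$ if the design is independent of the data. If it is computed from $Y_1,\dots,Y_{\lfloor n/2\rfloor}$, let $J$ consist of the remaining indices.

**Algorithm 3.6 (Bootstrap).**

1. Draw $k_1,\dots,k_m$ uniformly from $J$ without replacement. If $m=o(\sqrt n)$, they may also be drawn with replacement, as in Dette and Rohde (2024).
2. Output $\widehat\Sigma^*=m^{-1}\sum_{j=1}^m\Pi_SY_{k_j}Y_{k_j}^\top\Pi_S^\top$ and $T^*(f)=\operatorname{tr}f(\widehat\Sigma^*)$.

Let $\mathcal L^*$ and $\mathbb E^*$ denote law and expectation given the data and $S$. We call the bootstrap *consistent* if, in probability,
$$d_{BL}\big(\mu^{\widehat\Sigma^*},\mu^{\widehat\Sigma}\big)\to0\tag{3.1}$$
and, for every compactly supported $f\in C^4(\mathbb R)$,
$$d_{BL}\Big[\mathcal L^*\big(T^*(f)-\mathbb E^*T^*(f)\big),\ \mathcal L\big(T_n(f)-\mathbb ET_n(f)\big)\Big]\to0.\tag{3.2}$$

All designs that we construct have the following form.

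**Algorithm 3.7 (Cluster sampling).** Given a partition $\mathcal B$, select each block independently with probability $q/p$. Take the union of the selected blocks, and add or delete as few coordinates as possible to reach size $q$.

## 4. Probabilistic properties of representative subpopulations

### 4.1. Consistency for a given design

**Theorem 4.1 (Criterion for consistency).**

**(a)** If $S$ is balanced and $\lambda_2(S)\to0$ in probability, then $S$ is representative. Conversely, if $S$ is even and representative, then $\mathbb E\lambda_2(S)\to0$.

**(b)** If $S$ is balanced and $\lambda(S)\to0$ in probability, then the bootstrap is consistent. Conversely, if $S$ is even and the bootstrap is consistent, then $\mathbb E\lambda(S)\to0$.

**(c)** In the classical model, $\lambda_4(S)\le2K|\kappa|\,\lambda_2(S)^{1/2}$. Hence, in the classical model or if $\kappa=0$, a balanced design gives a consistent bootstrap if and only if it is representative.

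The converse statements hold because deleting coordinates can only delete edges. Under an even design, the second spectral moment is biased downwards by the leakage, and nothing can compensate for this loss. Small leakage then forces $f(\Sigma_S)$ to be close to the corresponding submatrix of $f(\Sigma)$. This is why the eigenvector-dependent term in the variance is reproduced along with the spectrum.

Part (a) also explains the notion of balance. A design is balanced and representative if and only if it is representative of $\Sigma+D$ for all bounded diagonal $D\ge0$, that is, under independent measurement errors of unknown variances. Indeed, first spectral moments give balance, and $\lambda_2(S)$ does not depend on $D$.

**Remark 4.2 (Other test functions).** With medians in place of means, (3.2) extends to every $f$ that is $C^4$ near
$$\Big[\mathbb 1_{\{c<1\}}(1-\sqrt c)^2\liminf\lambda_{\min}(\Sigma),\ (1+\sqrt c)^2\limsup\|\Sigma\|\Big].$$
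To see this, write $\Pi_SA=\Sigma_S^{1/2}O$ with $OO^\top=I_q$. The isotropic vector $OX_1$ inherits the strong tail projection property of Chafaï and Tikhomirov (2018, Proposition 1.4). Their Theorems 1.5 and 1.7, combined with the Marčenko–Pastur law, confine the spectrum of $\widehat\Sigma^*$ to any neighborhood of this interval with probability tending to one. The same holds for $\widehat\Sigma$, so $f$ may be cut off. Both laws in (3.2) are asymptotically normal, so medians can replace means.

### 4.2. Existence

**Theorem 4.3 (Populations that admit a valid design).** Let $t_n\to\infty$ and $t_n\le n$. The following statements are equivalent.

**(i)** For some $m=o(t_n)$, an even design gives a consistent bootstrap.

**(ii)** For some $m=o(t_n)$, a balanced design gives a consistent bootstrap.

**(iii)** $\varepsilon(r_n)\to0$ for some $r_n=o(t_n)$.

More precisely, if an even design of size $s$ gives a consistent bootstrap, then $\varepsilon(s)\to0$. If $\varepsilon(s)\to0$, then cluster sampling from an optimal partition gives a consistent bootstrap whenever $q/s\to\infty$.

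All these statements also hold with representativeness in place of consistency and $\varepsilon_2$ in place of $\varepsilon$.

With $t_n=n$, the last assertion says that an even representative design exists exactly when $\Sigma$ is within $o(p)$, in squared Frobenius norm, of a block-diagonal matrix with blocks of size $o(p)$.

### 4.3. Selection from the data

Put $n'=\lfloor n/4\rfloor$ and $Y_k'=Y_{n'+k}$ for $k\le n'$. Let $\widehat\Sigma'$ and $\widehat\Sigma''$ be the sample covariance matrices of $(Y_k)_{k\le n'}$ and $(Y'_k)_{k\le n'}$, and set
$$V_{ij}=\widehat\Sigma'_{ij}\widehat\Sigma''_{ij}.$$
For any matrix $u$, let $I_u(\mathcal B)=p^{-1}\sum_{B\in\mathcal B}\sum_{i,j\in B}u_{ij}$ be its normalized weight within blocks, and let $\bar I_u=I_u(\{[p]\})$. Then $\lambda_u(\mathcal B)=\bar I_u-I_u(\mathcal B)$.

A *median of means* splits a sample into a given number of equal groups, discarding a remainder, and returns the median of the group averages (see Lugosi and Mendelson, 2019).

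**Algorithm 4.4 (Exhaustive selection).**

1. For $B\subset[p]$, let $\hat\zeta(B)$ be the median of means, with $\lceil16q\log(ep/q)\rceil$ groups, of
$$\tfrac12\big(\|\Pi_BY_k\|^2-\|\Pi_BY_k'\|^2\big)^2,\qquad k\le n'.$$
2. Put
$$\hat I(\mathcal B)=I_V(\mathcal B)+\Big|\frac1p\sum_{B\in\mathcal B}\hat\zeta(B)-2I_V(\mathcal B)\Big|,\qquad \hat\lambda(\mathcal B)=\hat I(\{[p]\})-\hat I(\mathcal B).$$
3. Output a partition $\hat{\mathcal B}$ that minimizes $\hat\lambda(\mathcal B)+r(\mathcal B)/q$ subject to $r(\mathcal B)\le q$.

For a polynomial-time rule we need nonnegative estimated weights. Let $\hat d_i=(\sum_jV_{ij})_+$, and let $(\tilde w_{ij})_j$ be the Euclidean projection of row $i$ of $V$ onto $\{x\ge0:\sum_jx_j\le\hat d_i\}$. This projection is a soft thresholding. Let $\hat c_{ij}$ be the median of means, with $\lceil24\log p\rceil$ groups, of
$$\tfrac12(Y_{ki}^2-Y_{ki}'^2)(Y_{kj}^2-Y_{kj}'^2)-2Y_{ki}Y_{kj}Y'_{ki}Y'_{kj},\qquad k\le n'.$$
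Define
$$\hat w^{(2)}_{ij}=\min(\tilde w_{ij},\tilde w_{ji}),\qquad \hat w^{(4)}_{ij}=\big(|\hat c_{ij}|-n^{-1/2}\log n\big)_+ .$$

Given weights $u$ and a set $U\subset[p]$, the Laplacian $L_U$ is defined by $x^\top L_Ux=\frac12\sum_{i,j\in U}u_{ij}(x_i-x_j)^2$. The *ratio* of $B\subset U$ is $|B|^{-1}\sum_{i\in B,\,j\in U\setminus B}u_{ij}$. A *level set* of $x\in\mathbb R^U$ is a nonempty set of the form $\{i:x_i>y\}$.

**Algorithm 4.5 (Polynomial-time selection).** The input is a weight matrix $\hat w$. Let $u$ be $\hat w$ divided by the maximum of $1$ and its largest row sum, and put $r=\lfloor q/\log^2\min(q,p/q)\rfloor$.

1. *Peeling.* Start with $U=[p]$. Consider all level sets with at most $r$ elements of the vectors $e^{-tL_U}e_i$, where $i\in U$ and $t\in[p^{-3},p^3]$ is an integer power of $2$. Declare one of smallest ratio a block and remove it from $U$. Repeat until $U$ is empty.
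2. *Bisection.* Start again with the single part $[p]$. While a part $U$ has more than $r$ elements, let $x$ be a unit vector orthogonal to the constants that minimizes $x^\top L_Ux$. Split $U$ along a set of smallest ratio among the level sets of $x$ and $-x$ with at most $|U|/2$ elements.
3. Output whichever of the two partitions has the smaller value of $\lambda_u$.

This takes polynomially many arithmetic operations and symmetric eigendecompositions.

**Theorem 4.6 (Prior knowledge is not needed).** Let $S$ be obtained by cluster sampling from $\hat{\mathcal B}$. Let $s=s_n$ be positive integers and $\gamma\in(0,1)$ a constant; the algorithms know neither. The bootstrap is consistent in each of the following cases.

**(a)** Algorithm 4.4 is used, $\varepsilon(s)\to0$ and $s=o(q)$.

**(b)** Algorithm 4.5 is used with $\hat w=\hat w^{(2)}$, the model is classical or $\kappa=0$, and one of the following holds:

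- $\varepsilon_2(s)\to0$ and $s\le q^{1-\gamma}$;
- $\varepsilon_2(s)+\sqrt{s/p}\le q/p$.

**(c)** Algorithm 4.5 is used with $\hat w=\hat w^{(2)}+\hat w^{(4)}$, $\mathbb EX_{11}^8<\infty$, $m=O(\sqrt n)$, $\varepsilon(s)\to0$ and $s\le q^{1-\gamma}$.

By Theorem 4.3, $\varepsilon(s)\to0$ holds as soon as *any* even design of size $s$ gives a consistent bootstrap, including one built with full knowledge of $A$. Part (a) therefore matches the best such design up to a factor in size that may diverge arbitrarily slowly. In the models of part (b), the second alternative shows that polynomial time suffices for some $m=o(n)$ whenever a valid even design exists.

The statistical difficulty is that individual weights may be far below the noise level. For example, the squared entries of $\widehat\Sigma$ carry spurious weight of total order $p$. The proof uses the fact that $V-w^{(2)}$ nevertheless has bounded Frobenius norm in probability, which controls all partitions into small blocks simultaneously.

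The graph-theoretic steps adapt known methods. Peeling follows the random walk algorithms for small sparse cuts of Arora, Barak and Steurer (2015), Kwok and Lau (2012) and Oveis Gharan and Trevisan (2012). Recursive bisection was analyzed by Kannan, Vempala and Vetta (2004).

## 5. An application to hypotheses testing

The structural requirement behind the bootstrap can itself be tested. For fixed $0\le\delta_0<\delta_1$, consider
$$H_0:\ \varepsilon(q)\le\delta_0\qquad\text{versus}\qquad H_1:\ \varepsilon(q)\ge\delta_1 .$$
Let $\hat\varepsilon(q)$ be the minimum of $\hat\lambda(\mathcal B)$ over $r(\mathcal B)\le q$.

**Corollary 5.1.** The test that rejects $H_0$ when $\hat\varepsilon(q)>(\delta_0+\delta_1)/2$ has both error probabilities tending to zero, uniformly over all $A$ satisfying (A1).

This follows from Lemma D.2, which holds along every sequence of such matrices. The same lemma shows that $\hat\lambda(\mathcal B)$ consistently estimates the leakage of any partition with $r(\mathcal B)\le q$, even one chosen from the same data. A proposed clustering can thus be checked before resampling.

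## 6. Conclusion

For even designs, the "$(m,mp/n)$ out of $(n,p)$" bootstrap can work exactly when the population consists of many small groups that are nearly uncorrelated and have nearly vanishing cross-cumulants. Cluster sampling is then a valid design, and the clusters can be found from the data. Two questions remain.

(i) For a general matrix $A$ with $\kappa\neq0$, we obtain a polynomial-time rule only for $m=O(\sqrt n)$. We do not know whether this restriction can be removed. Nor do we know whether $s=o(q)$ suffices in polynomial time; the corresponding graph problem is close to small-set expansion.

(ii) Our results concern consistency. We have not determined rates for (3.2), optimized the running time of Algorithm 4.5, or studied its finite-sample performance.

## Appendix A. Preliminaries and further notation

The letter $C$ denotes constants that may depend on $K$, $c$, $f$ and the law of $X_{11}$. The columns of $A$ are $a_1,a_2,\dots$. We abbreviate $\Pi=\Pi_S$ and $\Pi_c=\Pi_{[p]\setminus S}$. For real symmetric $M$ of finite rank,
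$$\operatorname{Var}(X_1^\top MX_1)=2\operatorname{tr}M^2+\kappa\sum_lM_{ll}^2.\tag{A.1}$$
Consequently, every complex $p\times p$ matrix $M$ satisfies
$$\mathbb E|Y_1^\top MY_1-\operatorname{tr}\Sigma M|^2\le C\|M\|_F^2.\tag{A.2}$$
In particular, $\mathbb E|x^\top Y_1|^4\le C\|x\|^4$.

**Lemma A.1.** The variables $|Y_1^\top MY_1-\operatorname{tr}\Sigma M|^2$ with $\|M\|_F\le1$ are uniformly integrable, jointly in $n$, $A$ and $M$.

*Proof.* It suffices to treat $X_1^\top MX_1-\operatorname{tr}M$ for real symmetric $M$ with $\|M\|_F\le1$. Its off-diagonal part is bounded in $L^4$, by two applications of Burkholder's inequality. For the diagonal part, write $X_{1l}^2-1$ as a bounded centered variable plus a centered variable of variance at most $\delta$. Thus, for every $\delta>0$, the form is the sum of a term bounded in $L^4$ and a term with second moment at most $\delta$. ∎

**Lemma A.2.** For every $S$ with $|S|=q$ there is a probability measure $\pi$ on $[0,K]^2$ such that, for all real functions $g$,
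$$\frac1q\|g(\Sigma_S)\Pi-\Pi g(\Sigma)\|_F^2=\int(g(x)-g(y))^2\,d\pi(x,y).\tag{A.3}$$
Moreover,
$$\int(x-y)^2\,d\pi=\lambda_2(S)=\frac1q\sum_{i\in S}(\Sigma^2)_{ii}-\int t^2\,d\mu^{\Sigma_S}.\tag{A.4}$$

*Proof.* Let $(x_a,\varphi_a)$ and $(y_b,\psi_b)$ be orthonormal eigensystems of $\Sigma_S$ and $\Sigma$. Give the point $(x_a,y_b)$ the mass $(\varphi_a^\top\Pi\psi_b)^2/q$. These masses sum to one, and (A.3) follows by computing the norm in the two bases. For (A.4), use $\Sigma_S\Pi-\Pi\Sigma=-\Pi\Sigma\Pi_c^\top\Pi_c$ and $(\Sigma^2)_{ii}=\sum_j\Sigma_{ij}^2$. ∎

We also need a version of the central limit theorems of Bai and Silverstein (2004) and Najim and Yao (2016) for the $q\times\infty$ matrix $\Pi A$. The theorem of Zou et al. (2022) imposes structure on this matrix if $\kappa\ne0$; see also Yin and Zhou (2026) for general fourth-order corrections. Appendix E proves the version we need by the martingale method of Bai and Silverstein.

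**Proposition A.3.** Suppose $\mu^\Sigma\Rightarrow H$, and let $f\in C^4(\mathbb R)$ have compact support. There are a number $\sigma_0^2$ and a Lipschitz function $g$ on $[0,K]$, depending only on $(f,c,H)$, such that
$$\operatorname{Var}T_n(f)=\sigma_0^2+\frac\kappa n\sum_l\big(a_l^\top g(\Sigma)a_l\big)^2+o(1).$$
Moreover, $\operatorname{Var}T_n(f)\le C$ and
$$d_{BL}\big[\mathcal L(T_n(f)-\mathbb ET_n(f)),\ \mathcal N(0,\operatorname{Var}T_n(f))\big]\to0.$$
There is a constant $K'=K'(c,K)$ such that $g\equiv1$ whenever $f'=1$ on $[-K',K']$.

## Appendix B. Proof of Theorem 4.1

By passing to subsequences, we may assume $\mu^\Sigma\Rightarrow H$.

### B.1. Parts (a) and (c)

For Lipschitz $g$, Lemma A.2 and the Cauchy–Schwarz inequality give
$$\Big|\int g\,d\mu^{\Sigma_S}-\frac1q\sum_{i\in S}g(\Sigma)_{ii}\Big|\le\operatorname{Lip}(g)\,\lambda_2(S)^{1/2}.$$
If $S$ is balanced, the average on the left equals $\int g\,d\mu^\Sigma+o_{\mathbb P}(1)$. This proves the first assertion of (a).

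For the converse, take expectations in (A.4). The first term on the right gives $\int t^2d\mu^\Sigma+o(1)$ by evenness. So does the second, by representativeness and bounded convergence.

For (c), note that
$$\lambda_4(S)=\frac{|\kappa|}q\sum_l\|\Pi a_l\|^2\|\Pi_ca_l\|^2.\tag{B.1}$$
Let $A=\Sigma^{1/2}$. Bound $\|\Pi a_l\|^2$ by $K$ for $l\in S$, and $\|\Pi_ca_l\|^2$ by $K$ for $l\notin S$. The sum in (B.1) is then at most
$$2K\|\Pi\Sigma^{1/2}\Pi_c^\top\|_F^2\le2K\|\Sigma_S^{1/2}\Pi-\Pi\Sigma^{1/2}\|_F^2\le2Kq\int|x-y|\,d\pi\le2Kq\,\lambda_2(S)^{1/2}.$$
The second assertion of (c) follows from this bound, (a) and (b).

### B.2. Reduction to iid subsamples

First suppose that the indices are drawn without replacement. Given $S$, the matrix $\widehat\Sigma^*$ is a sample covariance matrix in our model, with $(m,q,\Pi A)$ in place of $(n,p,A)$.

The $k$th moment of $\mu^0_{c,H}$ equals the $k$th moment of $H$ plus a polynomial in lower moments. Hence $H\mapsto\mu^0_{c,H}$ is continuous and injective on the compact set of distributions on $[0,K]$. By the Marčenko–Pastur law, **(3.1) is equivalent to representativeness**.

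Assume now that $S$ is representative. Put $\sigma_S^2=\operatorname{Var}(T^*(f)\mid S)$ and
$$h_l=a_l^\top g(\Sigma)a_l,\qquad \tilde h_l=a_l^\top\Pi^\top g(\Sigma_S)\Pi a_l .$$
Apply Proposition A.3 to the full model, and also conditionally on $S$ along subsequences on which $\mu^{\Sigma_S}\Rightarrow H$ almost surely. Both applications involve the same $\sigma_0^2$ and $g$. Thus the centered law of $T^*(f)$ given $S$ is asymptotically $\mathcal N(0,\sigma_S^2)$, and
$$\operatorname{Var}T_n(f)-\sigma_S^2=c\kappa\Big(\frac1p\sum_lh_l^2-\frac1q\sum_l\tilde h_l^2\Big)+o_{\mathbb P}(1).\tag{B.2}$$

Let $Z=T^*(f)-\mathbb E(T^*(f)\mid S)$. Given $S$, the quantity $\mathbb E^*\varphi(Z)$ is a U-statistic of order $m$ in $|J|\ge n/2$ iid observations. By Hoeffding (1948),
$$\operatorname{Var}\big(\mathbb E^*\varphi(Z)\mid S\big)\le\frac{2m}n\operatorname{Var}(\varphi(Z)\mid S).$$
The choice $\varphi(x)=x$ gives $\mathbb E^*Z=o_{\mathbb P}(1)$. For bounded Lipschitz $\varphi$, it gives $\mathbb E^*\varphi(Z)-\mathbb E(\varphi(Z)\mid S)=o_{\mathbb P}(1)$. Since $\mathbb EZ^2\le C$, finitely many such $\varphi$ determine $d_{BL}$ up to any prescribed error. Therefore the bootstrap law in (3.2) is asymptotically $\mathcal N(0,\sigma_S^2)$. For a representative design, **(3.2) holds if and only if (B.2) tends to zero in probability**.

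If the indices are drawn with replacement, exchange each repeated draw for a uniformly chosen unused index. This produces a uniform $m$-subset of $J$. The expected number of exchanges is at most $m^2/|J|\to0$. By interlacing, each exchange changes $T^*(f)$ by at most $2\|f'\|_{L^1}$. Both equivalences therefore carry over.

### B.3. Sufficiency in part (b)

By (a), the design is representative. Put $E=g(\Sigma_S)\Pi-\Pi g(\Sigma)$, so that $\|E\|_F^2\le Cq\lambda_2(S)$ by Lemma A.2. We have
$$\tilde h_l-h_l=(A^\top\Pi^\top EA)_{ll}-a_l^\top\Pi_c^\top\Pi_cg(\Sigma)a_l .$$
The last term is at most $C\|\Pi_ca_l\|$ in absolute value. Also, $|\tilde h_l|\le C\|\Pi a_l\|^2$ and $\sum_l\|\Pi a_l\|^2\le Kq$. The Cauchy–Schwarz inequality and (B.1) yield
$$\frac{|\kappa|}q\Big|\sum_l\tilde h_l(\tilde h_l-h_l)\Big|\le C\lambda_2(S)^{1/2}+C\lambda_4(S)^{1/2}=o_{\mathbb P}(1).$$

The matrix $M=\sum_lh_la_la_l^\top$ is deterministic and has bounded norm. Hence
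$$\frac1q\sum_l\tilde h_lh_l=\frac1q\operatorname{tr}\big(g(\Sigma_S)\Pi M\Pi^\top\big)=\frac1q\sum_{i\in S}\big(g(\Sigma)M\big)_{ii}+O\big(\lambda_2(S)^{1/2}\big).$$
By balance, the right side equals
$$p^{-1}\operatorname{tr}\big(g(\Sigma)M\big)+o_{\mathbb P}(1)=p^{-1}\sum_lh_l^2+o_{\mathbb P}(1).$$
Thus (B.2) tends to zero.

### B.4. Necessity in part (b)

By (3.1), the design is representative, so $\mathbb E\lambda_2(S)\to0$ by (a). Choose $f$ with $f'=1$ on $[-K',K']$. Then $h_l=\|a_l\|^2$ and $\tilde h_l=\|\Pi a_l\|^2$. With $d_i=\sum_jw^{(4)}_{ij}$,
$$|\kappa|\Big(\frac1p\sum_lh_l^2-\frac1q\sum_l\tilde h_l^2\Big)=\frac1p\sum_{i=1}^pd_i-\frac1q\sum_{i\in S}d_i+\lambda_4(S).$$
The left side is bounded and tends to zero in probability, by (3.2) and (B.2). Taking expectations and using evenness gives $\mathbb E\lambda_4(S)\to0$. ∎

## Appendix C. Proof of Theorem 4.3

In both lemmas, $u$ is symmetric with nonnegative entries and row sums at most $D$.

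**Lemma C.1 (From partitions to designs).** Let $S$ be obtained by cluster sampling from $\mathcal B$, and put $r=r(\mathcal B)$. For every $x\in[-1,1]^p$,
$$\mathbb E\Big|\frac1q\sum_{i\in S}x_i-\frac1p\sum_{i=1}^px_i\Big|\le2\sqrt{r/q},\qquad \mathbb E\lambda_u(S)\le\lambda_u(\mathcal B)+D\sqrt{r/q}.$$

*Proof.* Let $S_0$ be the union of the selected blocks. The sum $\sum_{i\in S_0}x_i$ has mean $(q/p)\sum_ix_i$ and variance at most $(q/p)\sum_B|B|^2\le qr$. With $x_i\equiv1$, this shows that the expected number of coordinates added or deleted is at most $\sqrt{qr}$. The expected weight leaving $S_0$ is at most $q\lambda_u(\mathcal B)$. Each addition or deletion changes the sum by at most $1$ and this weight by at most $D$. ∎

The next lemma uses the rounding scheme of Kleinberg and Tardos (2002).

**Lemma C.2 (From designs to partitions).** For a design of size $q$, put $\delta=\sum_i|\mathbb P(i\in S)/q-1/p|$. Then
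$$\varepsilon_u(q)\le4\,\mathbb E\lambda_u(S)+2D\delta.$$

*Proof.* Let $S_1,S_2,\dots$ be independent copies of $S$. Take as blocks the nonempty sets $S_t\setminus\bigcup_{t'<t}S_{t'}$, together with singletons for the coordinates that are never covered. All blocks have at most $q$ elements.

At most $2\delta p$ coordinates satisfy $\mathbb P(i\in S)<q/(2p)$. Their rows contribute at most $2D\delta$ to $\lambda_u(\mathcal B)$.

For any other $i$ and any $j$, consider the first $S_t$ that meets $\{i,j\}$. The two coordinates are separated only if this set does not contain both. Hence
$$\mathbb P(i\not\sim j)\le\frac{2p}q\big\{\mathbb P(i\in S,j\notin S)+\mathbb P(j\in S,i\notin S)\big\}.$$
Multiplying by $u_{ij}/p$ and summing gives at most $4\mathbb E\lambda_u(S)$. Some realization of the partition does at least as well as the expectation. ∎

If an even design of size $s$ gives a consistent bootstrap, then Theorem 4.1(b) and Lemma C.2 yield $\varepsilon(s)\to0$. This proves (i)⇒(iii).

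If $\varepsilon(s)\to0$ and $q/s\to\infty$, then cluster sampling from an optimal partition is balanced and has vanishing leakage, by Lemma C.1. Theorem 4.1(b) gives consistency. Taking $s=r_n$ and $m=\lceil(r_nt_n)^{1/2}\rceil$ proves (iii)⇒(ii).

Finally, (ii)⇒(i) holds because balanced designs are even. The same argument with Theorem 4.1(a) proves the statements on representativeness. ∎

## Appendix D. Proof of Theorem 4.6

Apply Lemma C.1 conditionally on $\hat{\mathcal B}$, and then Theorem 4.1. It suffices to show that $r(\hat{\mathcal B})/q\to0$ and $\lambda(\hat{\mathcal B})\to0$ in probability. In case (b), $\lambda$ may be replaced by $\lambda_2$.

### D.1. Uniform estimation of the leakage

**Lemma D.1.** Put
$$\Delta^2=\|V-w^{(2)}\|_F^2+\sum_i\Big(\sum_j(V_{ij}-w^{(2)}_{ij})\Big)^2.$$
Then $\mathbb E\Delta^2\le C$. Moreover, for all partitions $\mathcal B$,
$$|I_V(\mathcal B)-I_{w^{(2)}}(\mathcal B)|\le\Delta\sqrt{r(\mathcal B)/p},\qquad|\bar I_V-\bar I_{w^{(2)}}|\le\Delta/\sqrt p.\tag{D.1}$$

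*Proof.* By (A.2), $\operatorname{Var}(x^\top\widehat\Sigma'y)\le C\|x\|^2\|y\|^2/n$, and likewise for $\widehat\Sigma''$. Thus $V_{ij}$ has mean $\Sigma_{ij}^2$ and variance at most $C(\Sigma_{ij}^2/n+n^{-2})$. These variances have a bounded sum.

The $i$th row sum of $V$ is $e_i^\top\widehat\Sigma'\widehat\Sigma''e_i$. By conditioning on $\widehat\Sigma''$, its variance is at most
$$\frac Cn\mathbb E\|\widehat\Sigma''e_i\|^2+\operatorname{Var}(e_i^\top\Sigma\widehat\Sigma''e_i)\le\frac Cn.$$
This proves $\mathbb E\Delta^2\le C$. The bounds (D.1) follow from the Cauchy–Schwarz inequality, since at most $p\,r(\mathcal B)$ ordered pairs lie within blocks. ∎

**Lemma D.2.** $\max_{r(\mathcal B)\le q}|\hat\lambda(\mathcal B)-\lambda(\mathcal B)|\to0$ in probability.

*Proof.* The variables entering $\hat\zeta(B)$ are iid with mean
$$\zeta(B)=\operatorname{Var}\|\Pi_BY_1\|^2=\sum_{i,j\in B}\big(2w^{(2)}_{ij}+\operatorname{sgn}(\kappa)w^{(4)}_{ij}\big).$$
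After division by $|B|$, they are uniformly integrable jointly in $n$ and $B$, by Lemma A.1.

The number $N=\lceil16q\log(ep/q)\rceil$ of groups is $o(n)$, so the group size diverges. Fix $\delta>0$. By the weak law of large numbers for uniformly integrable families, for large $n$ and every $B$, each group average lies within $\delta|B|$ of $\zeta(B)$ with probability at least $3/4$. Hoeffding's inequality gives
$$\mathbb P\big(|\hat\zeta(B)-\zeta(B)|>\delta|B|\big)\le e^{-N/8}\le(ep/q)^{-2q}.$$
There are at most $(ep/q)^q$ sets with $|B|\le q$. Hence, with probability tending to one, $|\hat\zeta(B)-\zeta(B)|\le\delta|B|$ for all of them and for $B=[p]$.

Since
$$I_w(\mathcal B)=I_{w^{(2)}}(\mathcal B)+\Big|\frac1p\sum_{B\in\mathcal B}\zeta(B)-2I_{w^{(2)}}(\mathcal B)\Big|,$$
the claim follows from (D.1). ∎

For part (a), compare $\hat{\mathcal B}$ with a partition attaining $\varepsilon(s)$. Lemma D.2 gives
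$$\lambda(\hat{\mathcal B})+r(\hat{\mathcal B})/q\le\varepsilon(s)+s/q+o_{\mathbb P}(1)=o_{\mathbb P}(1).$$

### D.2. A deterministic partitioning bound

**Lemma D.3.** Let $u$ be symmetric with nonnegative entries and row sums at most $1$, and let $8s\le r\le p$. Steps 1–3 of Algorithm 4.5 return a partition with $r(\hat{\mathcal B})\le r$ and
$$\lambda_u(\hat{\mathcal B})\le C\big(\varepsilon_u(s)+1/p\big)^{1/2}\Lambda,\qquad \Lambda=\min\Big\{\Big(\frac{\log r}{\log(r/s)}\Big)^{1/2},\ \log\frac{2p}r\Big\}.$$

*Proof.* Let $\mathcal B^\circ$ attain $\varepsilon_u(s)$, and put $\epsilon=\varepsilon_u(s)+1/p$.

We use the basic step of Cheeger's inequality: *every nonzero $y\ge0$ in $\mathbb R^U$ has a level set inside its support with ratio at most $(2y^\top L_Uy/\|y\|^2)^{1/2}$.* Indeed, the size of $\{i:y_i^2>t\}$ integrates over $t>0$ to $\|y\|^2$. The weight leaving this set within $U$ integrates to
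$$\sum_{i<j}u_{ij}|y_i^2-y_j^2|\le(y^\top L_Uy)^{1/2}(2\|y\|^2)^{1/2}.$$

*Peeling.* Let $U$ be the current set, and put $\phi=\epsilon p/|U|\in[1/p,2p]$. By averaging, some nonempty intersection $B'$ of $U$ with a block of $\mathcal B^\circ$ has ratio at most $\phi$. Jensen's inequality for the spectral measure of $L_U$ gives
$$\|e^{-tL_U}\mathbb 1_{B'}\|^2\ge|B'|e^{-2t\phi}.$$
By the triangle inequality, for each $t$ there is $i\in B'$ such that $h=e^{-tL_U}e_i$ satisfies $\|h\|^2\ge e^{-2t\phi}/s$.

Put $t_0=\log(r/(4s))/(2\phi)$. The grid contains some $t\in[t_0/2,t_0]$, and for this $t$ we have $\|h\|^2\ge4/r$. The function $t\mapsto\log\|e^{-tL_U}e_i\|^2$ is convex and vanishes at zero. Therefore
$$\frac{h^\top L_Uh}{\|h\|^2}\le\frac{-\log\|h\|^2}{2t}\le\frac{\log r}{t_0}\le\frac{6\phi\log r}{\log(r/s)}.$$

Since $h$ is a probability vector, $y=(h-1/r)_+$ has fewer than $r$ nonzero entries. It also satisfies
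$$\|y\|^2\ge\|h\|^2-2/r\ge\|h\|^2/2,\qquad y^\top L_Uy\le h^\top L_Uh.$$
Thus the block $B$ removed from $U$ has ratio at most $C(\phi\log r/\log(r/s))^{1/2}$. Summing over all steps and using $\sum|B|/\sqrt{|U|}\le2\sqrt p$ proves the bound with the first term of $\Lambda$.

*Bisection.* Let $|U|>r$, and let $e(U)$ be the sum of $u_{ij}$ over the ordered pairs in $U$ separated by $\mathcal B^\circ$. Assign independent uniform signs to the blocks of $\mathcal B^\circ$. The resulting vector $\xi\in\{\pm1\}^U$, with average $\bar\xi$, satisfies
$$\mathbb E\,\xi^\top L_U\xi=e(U),\qquad\mathbb E\|\xi-\bar\xi\mathbb 1\|^2\ge|U|-s\ge|U|/2.$$
Hence the minimizer $x$ in the algorithm has $x^\top L_Ux\le2e(U)/|U|$.

Subtract a median from $x$. The positive or the negative part of the result has Rayleigh quotient at most $2e(U)/|U|$, and both are supported on at most $|U|/2$ points. The set $B$ that is split off therefore has ratio at most $2(e(U)/|U|)^{1/2}$.

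A coordinate belongs to the smaller side in at most $1+\log_2(p/r)$ splits. Hence
$$\sum|B|\le Cp\log(2p/r).$$
Next, let $U_1\supset\dots\supset U_k$ be the split parts that contain a given pair $i,j$. For $l<k$ we have $|U_{l+1}|\le|U_l|-|B_l|$, so $|B_l|/|U_l|\le\log(|U_l|/|U_{l+1}|)$. Thus $\sum_l|B_l|/|U_l|\le\frac12+\log(p/r)$. Summing over the pairs separated by $\mathcal B^\circ$, with weights $u_{ij}$, gives
$$\sum|B|\,e(U)/|U|\le C\epsilon p\log(2p/r).$$
By the Cauchy–Schwarz inequality, the total weight cut is at most $Cp\,\epsilon^{1/2}\log(2p/r)$. ∎

### D.3. Parts (b) and (c)

Put $d_i=\sum_jw^{(2)}_{ij}$. Scaling down row $i$ of $w^{(2)}$ shows that it has distance at most $|\hat d_i-d_i|$ from $\{x\ge0:\sum_jx_j\le\hat d_i\}$. Projections onto convex sets are contractions, so
$$\|\tilde w_{i\cdot}-w^{(2)}_{i\cdot}\|\le\|V_{i\cdot}-w^{(2)}_{i\cdot}\|+|\hat d_i-d_i|.$$
It follows that $\|\hat w^{(2)}-w^{(2)}\|_F\le2\Delta$. The $i$th row sum of $\hat w^{(2)}$ is at most $\hat d_i\le K^2+\Delta$.

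In case (c), the variables entering $\hat c_{ij}$ have mean $\operatorname{sgn}(\kappa)w^{(4)}_{ij}$ and bounded variance. Put $\eta=n^{-1/2}\log n$. By the inequalities of Chebyshev and Hoeffding, each $\hat c_{ij}$ is within $\eta$ of this mean with probability at least $1-p^{-3}$ for large $n$. Hence, with probability tending to one,
$$w^{(4)}_{ij}-2\eta\le\hat w^{(4)}_{ij}\le w^{(4)}_{ij}\qquad\text{for all }i,j.$$

We treat both cases together by defining a target weight $v$ and an error function $\delta(\cdot)$:

- in case (b), $v=w^{(2)}$ and $\delta(k)=2\Delta\sqrt{k/p}$;
- in case (c), $v=w$ and $\delta(k)=2\Delta\sqrt{k/p}+2\eta k$.

The largest row sum of $\hat w$ is $O_{\mathbb P}(1)$. With probability tending to one,
$$\bar I_{\hat w}\le\bar I_v+\delta(1),\qquad|I_{\hat w}(\mathcal B)-I_v(\mathcal B)|\le\delta(r(\mathcal B))\quad\text{for all }\mathcal B.$$
Evaluate these bounds at a partition $\mathcal B^\circ$ attaining $\varepsilon_v(s)$. Since $\hat w$ has nonnegative entries,
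$$\varepsilon_{\hat w}(s)\le\varepsilon_v(s)+2\delta(s),\qquad \bar I_{\hat w}\ge I_{\hat w}(\mathcal B^\circ)\ge\bar I_v-\varepsilon_v(s)-\delta(s).$$
For $s\le r$, the second inequality implies $\lambda_v(\hat{\mathcal B})\le\lambda_{\hat w}(\hat{\mathcal B})+\varepsilon_v(s)+2\delta(r)$. If $8s\le r$, Lemma D.3 therefore gives
$$\lambda_v(\hat{\mathcal B})=O_{\mathbb P}\Big(\big(\varepsilon_v(s)+\delta(s)+1/p\big)^{1/2}\Lambda+\delta(r)\Big).\tag{D.2}$$

By construction, $r=o(q)$ and eventually $r\ge q/(2\log^2q)$. In case (c), $r=O(\sqrt n/\log^2n)$, so $\eta r\to0$. Thus $\delta(r)=o_{\mathbb P}(1)$ in both cases.

If $s\le q^{1-\gamma}$, then eventually $r/s\ge q^{\gamma/2}$ and $\Lambda\le(2/\gamma)^{1/2}$. Hence (D.2) tends to zero.

Finally, assume the second alternative in (b), and put $\rho=q/p\to0$. Then $s/p\le\rho^2$ and eventually $r/p\ge\rho/(2\log^2(1/\rho))$. So $8s\le r$ and $\Lambda\le C\log(1/\rho)$ for large $n$. The right side of (D.2) is $O_{\mathbb P}(\rho^{1/2}\log(1/\rho))=o_{\mathbb P}(1)$. ∎

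## Appendix E. Proof of Proposition A.3

### E.1. Martingale representation

Let $\chi$ be a smooth even cutoff function that equals $1$ near zero, and put
$$F(x+iy)=\chi(y)\big(f(x)-y^2f''(x)/2\big).$$
Let $\nu$ be the signed measure on $\mathbb C$ whose density is $(2\pi)^{-1}$ times the Laplacian of $F$. It has compact support, is invariant under conjugation, and satisfies $\int|\Im z|^{-2}d|\nu|<\infty$. Green's formula gives $f(x)=\int\log|x-z|\,d\nu(z)$. Hence
$$T_n(f)=\int\log|\det(\widehat\Sigma-z)|\,d\nu(z).$$

Fix $z\notin\mathbb R$. Let $R=(\widehat\Sigma-z)^{-1}$, and let $R_j$ be this resolvent with the term $n^{-1}Y_jY_j^\top$ omitted. Put
$$v_j=\frac1nY_j^\top R_jY_j,\qquad\bar v_j=\frac1n\operatorname{tr}\Sigma R_j,\qquad\beta_j=\frac1{1+v_j},\qquad b=-z\underline m(z).$$
We use the standard relations
$$R=R_j-\frac{\beta_j}nR_jY_jY_j^\top R_j,\qquad|\operatorname{tr}M(R-R_j)|\le\frac{\|M\|}{|\Im z|};\tag{E.1}$$
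for the second, see Silverstein and Bai (1995, Lemma 2.6).

Both $v_j$ and $\bar v_j$ lie in the half-plane $\{v:\Im(zv)/\Im z\ge0\}$, on which $|1+v|^{-1}\le|z|/|\Im z|$. By (A.2), (E.1) and the Efron–Stein inequality, both differ from $\mathbb Ev_1$ by $O(n^{-1/2})$ in $L^2$. The identity $n^{-1}\sum_j\beta_j=1-p/n-zn^{-1}\operatorname{tr}R$ and the Marčenko–Pastur law then give $(1+\mathbb Ev_1)^{-1}\to b$. Consequently, $\beta_j$ and
$$\theta_j=\int_0^1\frac{dt}{1+\bar v_j+t(v_j-\bar v_j)}$$
are bounded by $|z|/|\Im z|$ and converge to $b$ in probability.

Let $\mathbb E_j$ denote conditional expectation given $Y_1,\dots,Y_j$. By the determinant formula for a rank-one update,
$$(\mathbb E_j-\mathbb E_{j-1})\log|\det(\widehat\Sigma-z)|=(\mathbb E_j-\mathbb E_{j-1})\,\Re\big[\theta_j(v_j-\bar v_j)\big].$$
The sum of these martingale differences has $L^2$ norm at most $C|\Im z|^{-2}$ on the support of $\nu$. This proves $\operatorname{Var}T_n(f)\le C$.

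Replacing $\theta_j$ by $b$ changes the sum by a term with second moment at most $n\,\mathbb E|\theta_1-b|^2|v_1-\bar v_1|^2$. This tends to zero, because $n|v_1-\bar v_1|^2$ is uniformly integrable by Lemma A.1. By Minkowski's inequality and dominated convergence,
$$T_n(f)-\mathbb ET_n(f)=\frac1n\sum_{j=1}^n\big(Y_j^\top N_jY_j-\operatorname{tr}\Sigma N_j\big)+o_{L^2}(1),\tag{E.2}$$
where $N_j=\int b(z)\,\mathbb E_{j-1}R_j(z)\,d\nu(z)$ is real symmetric with $\|N_j\|\le C$.

The sum in (E.2) is a martingale, and it satisfies Lindeberg's condition by Lemma A.1. By (A.1), its conditional variances add up to
$$\frac2{n^2}\sum_j\operatorname{tr}(\Sigma N_j\Sigma N_j)+\frac\kappa{n^2}\sum_j\sum_l(a_l^\top N_ja_l)^2.\tag{E.3}$$

### E.2. The fourth cumulant term

Put $\omega=z/b=-1/\underline m(z)$. Taking imaginary parts in (2.1) gives
$$\Im z=\Im\omega\,\Big(1-c\int\frac{t^2}{|t-\omega|^2}\,dH(t)\Big).\tag{E.4}$$
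Since $\Im z$ and $\Im\omega$ have the same sign, the bracket is positive and $|\Im\omega|\ge|\Im z|$. Let $Q=(b\Sigma-z)^{-1}$, so that $bQ=(\Sigma-\omega)^{-1}$. The resolvent identity and $Y_i^\top R=\beta_iY_i^\top R_i$ give
$$R=Q-\frac1n\sum_{i=1}^nQ\big(\beta_iY_iY_i^\top R_i-b\Sigma R\big).\tag{E.5}$$

For bounded deterministic vectors $x,y$, relations (E.1) and (A.2) show that $x^\top(R-R_i)y=O(1/n)$ in $L^2$. The Efron–Stein inequality therefore gives $\operatorname{Var}(x^\top Rx)=O(1/n)$.

Now multiply (E.5) by $x^\top$ and $x$, and take expectations. Replacing $\beta_i$ by $b$ costs $O(\|\beta_1-b\|_{L^2})$, by the Cauchy–Schwarz inequality. Replacing the last $R$ by $R_i$ costs $O(1/n)$. After these replacements each summand is centered. Thus
$$\sup_{\|x\|=1}\mathbb E|x^\top(R-Q)x|^2\to0,\tag{E.6}$$
and the same holds for $R_j$.

Define
$$g(t)=\int\frac{d\nu(z)}{t-\omega(z)}.$$
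This function is real, and it is Lipschitz because $|\Im\omega|\ge|\Im z|$. By (E.6) and dominated convergence, $x^\top(N_j-g(\Sigma))x\to0$ in $L^2$, uniformly in $j$ and in unit vectors $x$. Since $\sum_l\|a_l\|^4\le K^2p$, the second term in (E.3) equals
$$\frac\kappa n\sum_l\big(a_l^\top g(\Sigma)a_l\big)^2+o_{L^1}(1).$$

### E.3. The remaining term

Fix $j$ and a second point $\tilde z\notin\mathbb R$. Let $\tilde R$ be the resolvent at $\tilde z$ for a sample that consists of $Y_1,\dots,Y_j$ and $n-j$ fresh observations. Mark its associated quantities with a tilde, and put $\Gamma_j=n^{-1}\operatorname{tr}(\Sigma R\Sigma\tilde R)$. By conditional independence and (E.1),
$$\frac1n\operatorname{tr}\big(\Sigma\,\mathbb E_{j-1}R_j(z)\,\Sigma\,\mathbb E_{j-1}R_j(\tilde z)\big)=\mathbb E_j\Gamma_j+O(1/n).$$
Inserting (E.5) gives
$$\Gamma_j=\frac1n\operatorname{tr}(\Sigma Q\Sigma\tilde R)-\frac1n\sum_{i=1}^n\Big[\frac{\beta_i}nY_i^\top R_i\Sigma\tilde R\Sigma QY_i-\frac bn\operatorname{tr}(\Sigma Q\Sigma R\Sigma\tilde R)\Big].$$
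By (E.6), applied in an eigenbasis of $\Sigma$, the first term converges in $L^2$ to $\alpha/(b\tilde b)$, where
$$\alpha=\alpha(z,\tilde z)=c\int\frac{t^2\,dH(t)}{(t-\omega)(t-\tilde\omega)}.$$
Equation (E.4) and the Cauchy–Schwarz inequality give $|\alpha|<1$.

For $i>j$, the vector $Y_i$ is independent of $(R_i,\tilde R)$. The bracket then tends to zero in $L^1$, by (A.2), (E.1) and $\beta_i\to b$.

For $i\le j$, expand $\tilde R$ by (E.1). The part containing $\tilde R_i$ cancels in the same way, and what remains is
$$-\beta_i\tilde\beta_i\Big(\frac1nY_i^\top R_i\Sigma\tilde R_iY_i\Big)\Big(\frac1nY_i^\top\tilde R_i\Sigma QY_i\Big).$$
The two quadratic forms equal $\Gamma_j+o_{L^2}(1)$ and $\alpha/(b\tilde b)+o_{L^2}(1)$. The bracket is therefore $-\alpha\Gamma_j+o_{L^1}(1)$. All errors are uniform in $i$ and $j$, so
$$b\tilde b\,\Gamma_j=\frac{\alpha}{1-(j/n)\alpha}+o_{L^1}(1).$$
Since $|b\tilde b\,\Gamma_j|\le C|\Im z\,\Im\tilde z|^{-2}$, dominated convergence shows that the first term in (E.3) converges in $L^1$ to
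$$\sigma_0^2=2\iint\int_0^1\frac{\alpha(z,\tilde z)}{1-t\alpha(z,\tilde z)}\,dt\,d\nu(z)\,d\nu(\tilde z).$$

Together with (E.2), this proves the variance formula. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), applied along subsequences on which the variance converges, gives the normal approximation.

It remains to identify $g$ when $f'=1$ on a large interval. Fix $t\in[0,K]$. The function $z\mapsto(t-\omega(z))^{-1}$ maps the upper half-plane into itself. The function $\underline m$ is the Stieltjes transform of a probability measure on $[0,K(1+\sqrt c)^2]$, so $\omega(z)=z+O(1)$ at infinity. Hence there is $K'=K'(c,K)$ such that $(t-\omega(z))^{-1}$ is holomorphic on $|z|>K'$, is real on the real axis there, and behaves like $-1/z$ at infinity.

It is therefore the Stieltjes transform of a probability measure $\rho_t$ on $[-K',K']$. Since $f'(x)=\int(x-z)^{-1}d\nu(z)$, we obtain $g(t)=\int f'\,d\rho_t$. This equals $1$ if $f'=1$ on $[-K',K']$. ∎

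## References

Arora, S., Barak, B. and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. *J. ACM* **62**, Article 42.

Arveson, W. (1994). C\*-algebras and numerical linear algebra. *J. Funct. Anal.* **122**, 333–360.

Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32**, 553–605.

Bédos, E. (1997). On Følner nets, Szegő's theorem and other eigenvalue distribution theorems. *Expo. Math.* **15**, 193–228.

Bickel, P. J., Götze, F. and van Zwet, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statist. Sinica* **7**, 1–31.

Broto, B., Bachoc, F., Clouvel, L. and Martinez, J.-M. (2019). Block-diagonal covariance estimation and application to the Shapley effects in sensitivity analysis. arXiv:1907.12780.

Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* **170**, 847–889.

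Dette, H. and Rohde, A. (2024). Computationally tractable nonparametric bootstrap of high-dimensional sample covariance matrices. arXiv:2406.16849.

Devijver, E. and Gallopin, M. (2018). Block-diagonal covariance selection for high-dimensional Gaussian graphical models. *J. Amer. Statist. Assoc.* **113**, 306–314.

El Karoui, N. and Purdom, E. (2016). The bootstrap, covariance matrices and PCA in moderate and high-dimensions. arXiv:1608.00948.

Elek, G. (2007). The combinatorial cost. *Enseign. Math.* **53**, 225–235.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Kannan, R., Vempala, S. and Vetta, A. (2004). On clusterings: good, bad and spectral. *J. ACM* **51**, 497–515.

Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM* **49**, 616–639.

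Kwok, T. C. and Lau, L. C. (2012). Finding small sparse cuts locally by random walk. arXiv:1204.4666.

Lipton, R. J. and Tarjan, R. E. (1980). Applications of a planar separator theorem. *SIAM J. Comput.* **9**, 615–627.

Lopes, M. E., Blandino, A. and Aue, A. (2019). Bootstrapping spectral statistics in high dimensions. *Biometrika* **106**, 781–801.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* **19**, 1145–1190.

Najim, J. and Yao, J. (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. *Ann. Appl. Probab.* **26**, 1837–1887.

Oveis Gharan, S. and Trevisan, L. (2012). Approximating the expansion profile and almost optimal local graph clustering. arXiv:1204.2021.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22**, 2031–2050.

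Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* **54**, 175–192.

Yin, Y. and Zhou, W. (2026). Traces of complex dependence: the GHOST framework for high-dimensional covariance inference. arXiv:2605.11372.

Zou, T., Zheng, S., Bai, Z., Yao, J. and Zhu, H. (2022). CLT for linear spectral statistics of large dimensional sample covariance matrices with dependent data. *Statist. Papers* **63**, 605–664.
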